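# On planar graphs, the catch can be made arbitrarily small (for any number of labels)

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial-time approximation scheme for MAP inference in ferromagnetic Potts models on planar graphs. The edge weights and nonnegative node costs are arbitrary, and *the number of labels is part of the input*. On inputs of length $N$, the scheme finds a $(1+\epsilon)$-approximation in time $N^{O(1/\epsilon)}$, and we prove that this exponent is optimal under Gap-ETH. Lang, Sontag and Vijayaraghavan showed that $\alpha$-expansion exactly solves an instance whose pairwise costs are perturbed by a factor of at most 2. Using our scheme as a move-making step, we compute an exact MAP labeling of an instance in which each pairwise cost entry is perturbed by a factor of at most $1+\epsilon$. Both algorithms rest on a structure theorem: after a payment of $\epsilon$ times the cut weight of a labeling, a planar graph can be cut up recursively along curves on which that labeling has only $O(1/\epsilon)$ pieces.

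## 1 Introduction

The Potts model is the standard smoothness prior for labeling problems such as stereo and segmentation. Its graph is often planar: a four-connected pixel grid, or the adjacency graph of a set of superpixels. Its weights depend on the image, and its label set can be large. MAP inference is NP-hard in this setting (Dahlhaus et al., 1994). The $\alpha$-expansion algorithm (Boykov et al., 2001) and LP rounding (Kleinberg & Tardos, 2002) both approximate the energy within a factor of 2.

Lang et al. (2021) gave this factor a structural meaning. Each local minimum of $\alpha$-expansion is an exact solution, with the "catch" that some edge weights must first be doubled. But doubling is a large change. On their stereo instances, the resulting bounds still allow 29% to 38% of the pixels to differ from the MAP labeling. Their argument also makes no use of the graph, although their experiments take place on grids. *On planar graphs, how small can an efficient algorithm make the catch?*

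In this work, we show that it can be arbitrarily small. Our main theorem gives a labeling whose energy exceeds that of any competitor $y$ by at most $\epsilon$ times the weight of the edges *cut by $y$*. This yields an approximation scheme. When applied to moves instead of labelings, it also yields an exact solution to a $(1+\epsilon)$-perturbation of the pairwise costs.

The number of labels $k$ is the main obstacle. The best general decompositions of weighted planar graphs use separators with $\Theta(\log n/\epsilon)$ distinguished nodes, and these have $k^{\Theta(\log n/\epsilon)}$ labelings. Our separators can be arbitrarily long, but each consists of $O(1/\epsilon)$ paths from a list computed in advance, with one label per path.

## 2 Preliminaries

An instance consists of a graph $G=(V,E)$ with $n$ nodes and $m$ edges, labels $[k]$, node costs $\theta_u(i)$, and edge costs $\theta_{uv}(i,j)$. Parallel edges are allowed. The energy of a labeling $x:V\to[k]$ is
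$$\langle\theta,x\rangle=\sum_u\theta_u(x(u))+\sum_{uv\in E}\theta_{uv}(x(u),x(v)),$$
and a *MAP labeling* minimizes it. In the *Potts model*, also called uniform metric labeling, $\theta_{uv}(i,j)=w_{uv}\mathbb I[i\ne j]$ with $w_{uv}\ge0$.

We write $\mathrm{cut}(x)=\{uv\in E:x(u)\ne x(v)\}$ and $w(F)=\sum_{e\in F}w_e$. All numbers are rational and written in binary, and $N\ge nk$ is the length of the input. Throughout, $0<\epsilon\le1$.

### 2.1 Expansion and the catch

An expansion move switches any set of nodes to one common label. The following result is our point of departure.

**Theorem 1** (Lang et al., 2021, Theorem 3). *Suppose no expansion move improves the labeling $x$ of a Potts instance. If the weights outside $\mathrm{cut}(x)$ are doubled, then $x$ becomes a MAP labeling.*

This implies the bound $\langle\theta,x\rangle\le\langle\theta,y\rangle+w(\mathrm{cut}(y))$ of Boykov et al. (2001), for all $y$.

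## 3 Related work

### 3.1 Planar approximation schemes

Layering in the style of Baker (1994) gives an approximation scheme for *maximizing* a sum of nonnegative potentials on a planar graph (Fox-Epstein et al., 2015). For Potts energies its error is $\epsilon\,w(E)$, which can exceed the optimum by any factor. Minimization with general potentials is exp-APX-complete on planar graphs (Li et al., 2016). Bateni et al. (2012) gave an approximation scheme for planar multiway cut, the special case in which the node costs only pin one terminal to each label. With arbitrary node costs and unbounded $k$, we know of no earlier polynomial-time ratio bounded away from 2 on weighted planar graphs.

### 3.2 Low-treewidth embeddings

Building on Cohen-Addad (2022) and Cohen-Addad et al. (2023), Le (2026) embedded planar metrics into treewidth $O(\log n/\epsilon)$ with expected distortion $1+\epsilon$. This treewidth is optimal. Such embeddings can be directed at cut problems through the duality of Räcke (2008) and Andersen & Feige (2009). However, the resulting dynamic program is polynomial only for constant $k$. We do not use embeddings.

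### 3.3 Geometric approximation schemes

Arora (1998) and Mitchell (1999) introduced the idea of paying for a little extra length so that separators are crossed only a few times. Appendix A develops an analogue for labelings of weighted planar graphs, which have no coordinate directions and no bound on volume growth. Handling dense regions from the smallest scale upward follows Arora (1998) and Bartal et al. (2012). Our Lemma 2 is inspired by the bottleneck characterization of quasi-trees (Manning, 2005).

### 3.4 Certified algorithms

An algorithm that exactly solves a perturbation of its input is called *certified* (Makarychev & Makarychev, 2020). On planar graphs, $(1+\epsilon)$-certified algorithms are known for independent set (Angelidakis et al., 2019) and for covering and domination problems (Bumpus et al., 2024). Like these works, we iterate an improvement step. To handle binary weights, we adapt the two-threshold phases that Caragiannis et al. (2011) used for congestion games.

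## 4 Planar instances can be solved up to an arbitrarily small perturbation

Here we state the two algorithmic results. Theorem 2 is proved in Appendix A, and Theorem 3 is derived from it in Appendix B. The first does not require Potts potentials.

**Theorem 2.** *Let $G$ be planar, let the node costs be arbitrary, and let weights $w$ be given with $0\le\theta_{uv}(i,j)\le w_{uv}$ for all $uv,i,j$. There is a deterministic algorithm that runs in time $N^{O(1/\epsilon)}$ and returns a labeling $x$ such that*
$$\langle\theta,x\rangle\le\langle\theta,y\rangle+\epsilon\,w(\mathrm{cut}(y))\qquad\text{for every labeling }y.$$

For a Potts instance with nonnegative node costs, $w(\mathrm{cut}(y))\le\langle\theta,y\rangle$. So Theorem 2 is a **polynomial-time approximation scheme for uniform metric labeling on planar graphs**. More generally, if $\theta_{uv}(i,j)\ge w_{uv}/\lambda$ whenever $i\neq j$, it gives a $(1+\epsilon)$-approximation in time $N^{O(\lambda/\epsilon)}$. This covers truncated linear and quadratic potentials with constant truncation.

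**Theorem 3.** *Given a planar Potts instance, one can deterministically compute in time $N^{O(1/\epsilon)}$ a labeling $x$ that is an exact MAP labeling for both of the following instances.*

*(a) The node costs are unchanged, and every entry $\theta_{uv}(i,j)$ with $(i,j)\ne(x(u),x(v))$ is multiplied by $1+\epsilon$.*

*(b) The weights outside $\mathrm{cut}(x)$ are multiplied by $1+\epsilon$. For $i\neq x(u)$, the cost $\theta_u(i)$ is raised by $\epsilon/2$ times the weight of the edges of $\mathrm{cut}(x)$ at $u$.*

These perturbations differ in form from the one in Theorem 1, which changes only the weights. Instance (a) need not be a Potts model. Instance (b) is a Potts model, but it also changes node costs along the label boundaries of $x$.

The proof of Theorem 2 goes as follows. We precompute a list of cycles in $G$ and shortest paths in its dual. Given $y$, a stretch of a cycle is easy to describe if $y$ is constant on it. A dual path is easy to describe if we pay the full weight of the edges it crosses, since the labels on its two sides then stop interacting. We call such paths *links*.

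We show that a total payment of $\epsilon\,w(\mathrm{cut}(y))$ makes the plane look like a tree when distance is measured in links. It follows that any disc bounded by $O(1/\epsilon)$ links can be cut into smaller discs of the same kind. A dynamic program searches over all such discs without knowing $y$.

## 5 How fast can such an algorithm be?

In this section, we show that the exponent $O(1/\epsilon)$ cannot be improved. The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some $\delta>0$, no $O(2^{\delta n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those that are not $(1-\delta)$-satisfiable.

We use the following consequence (Chalermsook et al., 2017, Section 5.1). Under Gap-ETH there are $\delta_0,r_0>0$ such that, for all fixed $t\ge r\ge r_0$, no $O(\nu^{\delta_0r})$-time algorithm distinguishes $\nu$-vertex graphs with a $t$-clique from those with no $r$-clique.

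**Theorem 4.** *Under Gap-ETH there is $c_0>0$ such that, for every sufficiently small fixed $\epsilon$, no $O(N^{c_0/\epsilon})$-time algorithm finds $(1+\epsilon)$-approximate labelings of planar Potts instances with unit weights and nonnegative node costs.*

*Proof.* We use a grid tiling reduction in the style of Marx (2007). Let $r=\lfloor1/(32\epsilon)\rfloor$ and $t=2r$. Given a $\nu$-vertex graph with at least one edge, name its vertices by distinct nonzero vectors of $\mathbb F_2^d$, where $q=2^d=O(\nu)$.

Create a $t\times t$ array of nodes, called cells. Cell $(i,j)$ may take the labels $(i,j,a,b)$, where $a,b$ are equal vertices if $i=j$ and adjacent vertices otherwise.

Between two horizontally adjacent cells, place a node $z_v$ for each $v\in\mathbb F_2^d$, joined to both cells by unit edges. The node $z_v$ may take:

- a spare label $0$;
- a label $(i,j,a,b)$ of the left cell with $a\cdot v=1$;
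- a label $(i,j+1,a',b')$ of the right cell with $a'\cdot v=0$.

Treat vertically adjacent cells in the same way, using $b,b'$. The graph is planar. Put $K=2t(t-1)q$. Allowed labels cost $0$ and all others cost $4K$.

Fix allowed labels for the cells. Each horizontal $z_v$ must cut at least one edge. It can cut exactly one unless $a\cdot v=0$ and $a'\cdot v=1$. So the gadget costs $q$ if $a=a'$. Otherwise $a,a'$ are linearly independent, and it costs $5q/4$. The same holds vertically.

A clique $a_1,\dots,a_t$ gives energy $K$, by labeling cell $(i,j)$ with $(i,j,a_i,a_j)$. Conversely, a labeling with energy below $K+rq/4$ has fewer than $r$ mismatched gadgets. For more than $r$ indices $i$, neither row $i$ nor column $i$ then has a mismatch. The diagonal cells of these indices name a clique.

Since $\epsilon K<rq/4$, a $(1+\epsilon)$-approximation distinguishes the two cases. For fixed $\epsilon$ we have $N=O(\nu^6)$, and the theorem follows. ∎

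## 6 Conclusion

We have determined the time needed to approximate planar Potts energies with any number of labels: it is $N^{\Theta(1/\epsilon)}$, assuming Gap-ETH for the lower bound. The same time suffices to solve a $(1+\epsilon)$-perturbation exactly. The constant in our exponent is large, so the algorithm is not a practical replacement for graph cuts. We leave open whether Theorem 3 holds for unbounded $k$ when only the weights may be perturbed, and whether arbitrary label metrics admit an approximation scheme.

## A Proof of Theorem 2

All constants in $O(\cdot)$ are absolute.

### A.1 Reduction to unit weights

We will prove the following special case.

**Proposition.** *Let $G$ be simple, 2-connected and planar, with edge costs in $[0,1]$, and let $\Lambda\ge1$ be an integer. In time $N^{O(\Lambda)}$ one can find $x$ with $\langle\theta,x\rangle\le\langle\theta,y\rangle+O(|\mathrm{cut}(y)|/\Lambda)$ for all $y$.*

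To deduce Theorem 2, it suffices to compete with one $y$ that minimizes $\langle\theta,y\rangle+\epsilon w(\mathrm{cut}(y))$. Let $W$ be the largest weight in $\mathrm{cut}(y)$, or $0$ if the cut is empty. We try all of the at most $m+1$ values of $W$ and return the best labeling found.

Contract the edges heavier than $W$, adding node costs and turning loops into node costs. The labeling $y$ survives. If $W=0$ or at most two nodes remain, solve the instance exactly.

Otherwise, add edges of zero weight and cost to make the graph 2-connected while keeping it planar. Let it have $m'$ edges, and put $\omega=W/m'$. Replace each edge $e$ by $\lfloor w_e/\omega\rfloor+1$ parallel copies that share its cost equally. Each copy has costs in $[0,\omega]$, and the number of copies cut by $y$ is at most
$$w(\mathrm{cut}(y))/\omega+m'\le2w(\mathrm{cut}(y))/\omega .$$

Finally, subdivide each copy $uv$ by a node $z$ with zero node costs. The edge $zv$ inherits the costs of $uv$, and $uz$ gets the costs $\omega\mathbb I[i\ne j]$. Forgetting the new nodes never increases the energy of a labeling. Setting $y(z)=y(u)$ preserves both the energy of $y$ and its number of cut edges. Now divide all costs by $\omega$ and apply the Proposition with $\Lambda=\Theta(1/\epsilon)$.

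### A.2 Paths and links

Embed $G$ in the sphere and let $H$ be its dual. We call the vertices of $G$ *nodes* and those of $H$ *faces*, and we identify the two edge sets. Let $d$ be the unweighted distance in $H$, with balls $B(p,t)$. A set of faces is *connected* if it is connected in $H$. Fix one shortest path, called a *geodesic*, between each pair of faces.

We use the following theorem of Busch et al. (2014). Given a connected planar graph and $\gamma\ge1$, one can compute in polynomial time vertex sets of diameter $O(\gamma)$ such that each ball of radius $\gamma$ lies in one of them and each vertex lies in $O(1)$ of them.

Apply this to $H$ with $\gamma=9s$. Replace each set $X$ by $\{f:B(f,9s)\subseteq X\}$, and discard empty sets. For an absolute integer constant $c$, this gives a family $\mathcal A_s$ such that:

- $\mathcal A_s$ covers the faces, and its members have $d$-diameter at most $cs$;
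- each face is within distance $9s$ of at most $c$ members.

Put $b=2(c+18)$. The *scales* are $s=1,b,b^2,\dots$, up to the first that is at least the number of faces.

For $A\in\mathcal A_s$, let $h_A(f)=d(f,A)$. For an integer $0\le\rho\le8s$, let $E(A,\rho)$ be the set of edges between faces with $h_A=\rho$ and faces with $h_A=\rho+1$. Let $J$ be a component of $H-E(A,\rho)$, and let $J'$ be a component of $H-J$. Both $J'$ and its complement are connected. By planar duality, the edges leaving $J'$ form a cycle of $G$, and this cycle is contained in $E(A,\rho)$. We call it the *level cycle* $C(J,J')$.

Let $T$ be the barycentric subdivision of $G$. Its vertices are the nodes, faces and edge midpoints, and two are adjacent when they are incident. It triangulates the sphere, and paths of $G$ and $H$ are naturally paths of $T$. Let $\mathcal P$ consist of the edges of $T$ and all subpaths in $T$ of level cycles and geodesics. This family has polynomial size and is computable in polynomial time.

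The remaining objects are used only in the analysis. Fix $y$, and put $F=\mathrm{cut}(y)$. We will choose a set $D\subseteq E$ of *paid* edges. Obtain $M$ from $T$ as follows: for each $e\notin D$, delete the two edges from its midpoint to its faces, and suppress the midpoint. Then $M$ is also a simple triangulation of the sphere. A *link* is a path of $M$ that is one of the following:

1. a single edge of $M$;
2. a subpath of a level cycle, on whose nodes $y$ is constant;
3. a subpath of a geodesic.

A link of the third kind crosses only paid edges, since it lies in $M$. Subpaths of links are links. Let $\ell(v,v')$ be the least number of links in a walk from $v$ to $v'$. This is a metric on the vertices of $M$, and adjacent faces have $\ell\le2$. A level cycle, or a subpath of one, that has $j$ edges in $F$ is a concatenation of $O(j+1)$ links.

The *shadow* of a set of vertices of $M$ is the set of faces that belong to it or are adjacent to it. The shadow of one vertex is connected, and the shadows of adjacent vertices intersect. So a connected set in $M$ has a connected shadow. Taking the shadow increases $\ell$-diameter by at most 2.

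### A.3 Separators of small link diameter

Put $c_1=b(c+8)$.

**Lemma 1.** *There are a set $D$ with $|D|=O(|F|/\Lambda)$ and an integer $r=O(\Lambda)$ with the following property. Let $p$ be a face, $t\geq1$ an integer, and $X$ a nonempty connected set of faces disjoint from $B(p,c_1t)$. Then some connected set of faces of $\ell$-diameter at most $r$ meets every path of $H$ from $B(p,t)$ to $X$.*

*Proof.* We process the scales in increasing order and maintain a partition of $F$ into *items*. An item is either a *loose edge*, of mass 1, or a *clump* $Z$, which has a size $\sigma(Z)$ and mass $\Lambda\sigma(Z)$. The faces of an item are those incident to its edges. While scale $s$ is processed, any two faces of a clump $Z$ will be within distance $\sigma(Z)$, and $\sigma(Z)\le s/2$. Initially all edges of $F$ are loose.

Fix $s$ and $A\in\mathcal A_s$, and write $h=h_A$. An item is *near* $A$ if one of its faces has $h\le8s$. All its faces then have $h\le9s$, so each item is near at most $c$ members of $\mathcal A_s$. Put
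$$\mu_A=\frac{\text{total mass of the items near }A}{\Lambda s}.$$
Call $A$ *dense* if $\mu_A\ge cb$, and *sparse* otherwise.

A component of $H[h\le3s]$ or of $H[h>6s]$ is *heavy* if the items near $A$ with all their faces in it have total mass at least $\Lambda s$. There are at most $\mu_A$ heavy components. We perform Steps 1–3 for each $A$ in order to separate them.

**Step 1: choose a level.** A clump of size $\sigma$ meets at most $\sigma$ of the sets $E(A,\rho)$, and a loose edge lies in at most one. Choose $\rho$ uniformly from $\{4s,\dots,5s-1\}$, and call a clump *hit* if it meets $E(A,\rho)$. By Markov's inequality, we can fix $\rho$ so that all of the following hold:

- $E(A,\rho)$ has at most $4\Lambda\mu_A$ loose edges;
- at most $4\mu_A$ clumps are hit;
- the hit clumps have total size at most $4\sum_{Z\text{ near }A}\sigma(Z)^2/s$.

The *rings* of $A$ are the level cycles $C(J,J')$ for which $J$ is a component of $H[h\le\rho]$. They are edge-disjoint, because an edge of $E(A,\rho)$ determines $J$ and $J'$.

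**Step 2: select runs.** For each hit clump, choose one of its faces as its *hub*. For each clump edge $e$ on a ring, choose an incident face $f_e$. The *connector* of $e$ is the geodesic from $f_e$ to the hub of its clump.

Deleting the clump edges from a ring that contains some leaves paths, possibly single nodes, which we call *runs*. Extend each end of a run as follows: if $e$ is the deleted edge at that end, step to $f_e$ and follow the connector of $e$. An extended run is a walk in $T$ between two hubs. Let $\Gamma$ be the multigraph, with loops allowed, whose vertices are the hit clumps and whose edges are the runs.

Take an element of the cycle space of $\Gamma$ over $\mathbb F_2$, and add its extended runs modulo 2. The result is an edge set of $T$ with all degrees even. It is therefore the boundary of a two-coloring of the triangles of $T$, unique up to swapping the colors.

Connectors have length at most $s/2$, so all faces on them satisfy $3s<h<6s$. Hence extended runs avoid each heavy component, including the midpoints of its edges. All triangles touching one heavy component thus have the same color. Recording these colors defines a linear map
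$$\phi:\ \text{cycle space of }\Gamma\ \longrightarrow\ \mathbb F_2^{\{\text{heavy components}\}}/\langle\mathbf 1\rangle .$$

Take a spanning forest of $\Gamma$, and choose at most $\mu_A$ fundamental cycles whose images span the image of $\phi$. *Select* the runs in the forest and the runs that close these cycles. At most $5\mu_A$ runs are selected.

**Step 3: pay.** Add to $D$ the edges of both connectors of every selected run.

If $A$ is dense, also do the following. Fix a face $a_A\in A$. On each ring, list the loose edges in cyclic order and *mark* every $\Lambda$-th one. Add to $D$ the geodesics to $a_A$ from every hub and from one face of every marked edge. There are at most $8\mu_A$ of these, each of length $O(s)$.

**Step 4: merge.** After all of $\mathcal A_s$ has been processed, assign each item that is near a dense set to one such set. Merge the items assigned to $A$, if any, into one clump of size $(c+18)s=bs/2$. Their faces are within $9s$ of $A$, so the invariant holds at the next scale.

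**The size of $D$.** The items merged at scale $s$ have total mass at least $\frac1c\sum_{A\text{ dense}}\Lambda s\mu_A$. The clump created for $A$ has mass $\Lambda bs/2\le\Lambda s\mu_A/(2c)$. The total mass starts at $|F|$ and stays nonnegative. Therefore
$$\sum_s\ \sum_{A\in\mathcal A_s\text{ dense}}s\mu_A\le\frac{2c|F|}{\Lambda},\qquad\text{and so}\qquad\sum_{Z\text{ ever created}}\sigma(Z)\le\frac{|F|}{\Lambda}.\tag{1}$$

A dense set contributes $O(s\mu_A)$ edges to $D$. By (1), these contributions total $O(|F|/\Lambda)$.

A sparse set selects $O(1)$ runs, so it contributes $O(\sum_{Z\text{ near }A}\sigma(Z)^2/s)$ edges. A clump of size $\sigma$ is present only at scales $s\ge2\sigma$, and at each scale it is near at most $c$ sets. Summing a geometric series, it accounts for $O(\sigma)$ edges. By (1) again, $|D|=O(|F|/\Lambda)$.

**The separator.** From now on, $M$ and $\ell$ refer to the final $D$. Let $p,t,X$ be as in the statement. Since $X\neq\emptyset$, $t$ is less than the number of faces, so there is a scale $s$ with $t\le s<bt$. Choose $A\in\mathcal A_s$ containing $p$, and consider the items as they were at this scale.

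We have $h\le s$ on $B(p,t)$ and $h>c_1t-cs>8s$ on $X$. Let $I$ be the component of $H[h\le3s]$ containing $B(p,t)$. Let $U$ be the component of $H[h>6s]$ containing $X$. In each case below, we find a closed walk in $M$ of $\ell$-diameter $O(\Lambda)$ that meets, in $T$, every path of $H$ from $B(p,t)$ to $X$. Its shadow is the required set.

*Case 1: $I$ is not heavy.* For each $\rho'\in\{s,\dots,2s-1\}$, take $C(J,J')$, where $J$ is the component of $H[h\le\rho']$ containing $B(p,t)$, and $J'\supseteq X$. Each of these $s$ cycles separates $B(p,t)$ from $X$.

An item meeting one of them has a face in $J$. Its other faces are within distance $s$ of that one, so it is near $A$ and all its faces lie in $I$. Give each cycle a score: its number of loose edges plus $\Lambda$ times the number of clumps it meets. The scores sum to less than $\Lambda s$. So some cycle meets no clump and has fewer than $\Lambda$ loose edges. It consists of $O(\Lambda)$ links.

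*Case 2: $U$ is not heavy.* Use the levels $\rho'\in\{7s,\dots,8s-1\}$, with $J$ the component of $H[h>\rho']$ containing $X$, and $J'\supseteq B(p,t)$. An item meeting one of these cycles is near $A$ and has all its faces in $U$. The same averaging applies.

*Case 3: both are heavy.* The ring $C=C(J,J')$ with $J\supseteq I$ and $J'\supseteq U$ separates $I$ from $U$. If $C$ has no clump edge, let $\Omega=C$.

Otherwise, the runs of $C$ form an element of the cycle space of $\Gamma$. In the sum of their extensions, the connectors cancel. What remains is $C$ with each clump edge $e=uv$ rerouted as $u,f_e,v$. This rerouting changes the colors of two triangles at $f_e$, and these touch no heavy component. So $\phi$ of this element distinguishes $I$ from $U$.

By linearity, one of the chosen fundamental cycles also distinguishes them. Let $\Omega$ be the closed walk formed by its extended runs. It lies in $M$, because its connectors are paid. Every path of $H$ from $I$ to $U$ meets it.

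It remains to bound the diameter of $\Omega$. If $A$ is sparse, then $\Omega$ is a ring without clump edges or consists of $O(1)$ extended runs. The rings contain $O(\Lambda)$ loose edges in all, so $\Omega$ consists of $O(\Lambda)$ links.

Suppose $A$ is dense. If $\Omega$ is a ring without clump edges or marked edges, it again consists of $O(\Lambda)$ links. Otherwise, starting anywhere on $\Omega$, we reach a marked edge or a hub after following fewer than $2\Lambda$ loose edges along a ring. Hence every vertex of $\Omega$ is within $O(\Lambda)$ links of $a_A$. ∎

### A.4 From separators to tripods

Fix $D$ as in Lemma 1. The next lemma is the sense in which $\ell$ is tree-like.

**Lemma 2.** *There is an integer $r_1=O(\Lambda)$ such that, for any three pairwise intersecting connected vertex sets of $M$, some vertex is within $r_1$ links of all three.*

*Proof.* Let $X_1,X_2,X_3$ be the shadows of the three sets. They are connected and pairwise intersecting. It suffices to find a face within $O(\Lambda)$ links of each.

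Let $B(p,s)$ be a ball of least integer radius that meets all three. If $s\le2c_1$, then $p$ works. Otherwise put $t=\lfloor(s-1)/c_1\rfloor\ge s/(2c_1)$. Let $\tau$ be the union of three shortest paths from $p$ to the $X_i$. Choose $O(1)$ faces $p_j\in\tau$ such that every edge of $\tau$ has both ends in some ball $B(p_j,t)$.

By minimality of $s$, the ball $B(p_j,c_1t)$ misses some $X_i$. Lemma 1 gives a connected set $S_j$ of $\ell$-diameter at most $r$ that separates $B(p_j,t)$ from this $X_i$. If some $S_j$ meets all three shadows, we are done.

Otherwise, let $O_j$ be a component of $H-S_j$ that contains one of the shadows, and let $K_j$ be its complement. The set $O_j$ meets all three shadows. It follows that $B(p_j,t)\subseteq K_j$, and that any two sets $O_j,O_l$ intersect.

*If $S_j\cap S_l=\emptyset$, then $K_j$ and $K_l$ are nested or disjoint.* Indeed, if $S_l$ misses $O_j$, then $O_j\subseteq O_l$, and symmetrically. Otherwise, since both separators are connected, $S_l\subseteq O_j$ and $S_j\subseteq O_l$. Then $O_j\cup O_l$ is closed under adjacency in $H$. So it contains every face, and $K_j\cap K_l=\emptyset$.

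Keep only the inclusion-maximal sets $K_j$, without repetitions. Each meets $\tau$, and each edge of $\tau$ lies in one of them, so their intersection graph is connected. Whenever two of them intersect, the corresponding sets $S_j$ intersect. The union of these $O(1)$ sets $S_j$ therefore has $\ell$-diameter $O(r)$.

Finally, each $X_i$ meets $\tau$, and hence some maximal $K_j$. It also meets $O_j$ and is connected, so it meets $S_j$. ∎

A *disc* of $M$ is the closure of one side of a cycle of $M$. The walks given by Lemma 2 may leave a given disc. The next lemma gives walks that stay inside it.

**Lemma 3.** *There is an integer $r_2=O(\Lambda)$ with the following property. If the boundary of a disc $\Delta$ is divided into three consecutive paths, each with at least one edge, then some vertex is joined to each path by a walk in $\Delta$ with at most $r_2$ links.*

*Proof.* Put $L=6r_1+3$ and $r_2=2L$. The *depth* of a vertex $v\in\Delta$ is $\ell(v,\partial\Delta)$. It is attained by a walk in $\Delta$, since we may stop at the first visit to $\partial\Delta$. Call $v$ *deep* if its depth exceeds $L$.

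Let $U$ be a component of the subgraph induced by the deep vertices. Its neighbors all have depth exactly $L$. We claim that any two neighbors $v,v'$ of $U$ are joined in $\Delta$ by fewer than $L$ links.

Let $P,P'$ be walks of $L$ links from $v,v'$ to $\partial\Delta$. Apply Lemma 2 to
$$U\cup\{v,v'\},\qquad P\cup\partial\Delta,\qquad P'.$$
We get vertices $z_1,z_2,z_3$ in these sets at pairwise distance at most $2r_1$. So $z_2$ and $z_3$ have depth at least $L-2r_1>0$. In particular, $z_2\in P$.

A vertex on the $i$-th link of $P$ has depth at most $L-i+1$. Hence $\ell(v,z_2)\le2r_1+1$, and likewise $\ell(v',z_3)\le2r_1+1$. This gives $\ell(v,v')\le6r_1+2<L$. A walk from $v$ with fewer than $L$ links cannot reach $\partial\Delta$, which proves the claim.

Now color the vertices of $\Delta$. The $i$-th boundary path, without its last vertex, gets color $i$. Every other vertex that is not deep gets the color of a boundary vertex that it reaches in $\Delta$ with at most $L$ links. Each deep component gets the color of one of its neighbors.

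By Sperner's lemma, some triangle has all three colors. If it has no deep vertex, any of its vertices reaches all three paths with at most $L+1$ links. Otherwise, all three colors occur among the neighbors of one deep component. By the claim, any such neighbor reaches all three paths with at most $2L$ links. ∎

### A.5 Cutting discs

A *chord* of a disc is a path whose ends are distinct boundary vertices and which otherwise lies in the interior. It cuts the disc into two discs. Put $R=6r_2+30$. Call a disc *good* if its boundary is a concatenation of at most $R$ links.

**Lemma 4.** *Every good disc $\Delta$ other than a triangle of $M$ can be cut, by a sequence of chords in $M$, into smaller good discs. Every disc arising along the way is bounded by at most $2R$ links.*

*Proof.* Let $j$ be the least number of links forming $\partial\Delta$.

Suppose $j\le R-3$. Take a boundary edge $uv$ and the triangle $uvz$ in $\Delta$ that contains it. If $z$ is interior, then $u,z,v$ is a chord. Otherwise $uz$ or $vz$ is a chord. Both resulting discs have at most $j+3$ links.

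Suppose $j\ge R-2$. Give each boundary link length 1, and divide the boundary into three paths of at most $\lceil j/3\rceil$ links. Lemma 3 gives a vertex on each path, any two of which are joined in $\Delta$ by at most $2r_2$ links.

The three gaps between these vertices have length at most $2\lceil j/3\rceil$, and the largest has length at least $j/3$. Its ends $v,v'$ therefore split $\partial\Delta$ into two arcs, each a concatenation of at most $2j/3+4$ links. Removing closed subwalks does not increase the number of links, so there is a *path* $P$ from $v$ to $v'$ in $\Delta$ with at most $2r_2$ links.

The path $P$ may touch $\partial\Delta$ many times. Cut along the chords it contains, in order. At each stage, the discs are the regions into which an initial segment $P'$ of $P$ divides $\Delta$.

The boundary of such a region contains at most one component of the point set $\partial\Delta\setminus P'$. If it contained two, a curve through the region joining them would avoid $P'$ and have points of $P'$ on both sides. This is impossible because $P'$ is connected. Thus each region is bounded by one subpath of $\partial\Delta$ and one subpath of $P$, and has at most $j+1+2r_2\le2R$ links.

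When $P'=P$, the subpath of $\partial\Delta$ lies in one of the two arcs. Each final disc therefore has at most $2j/3+4+2r_2<j$ links. So it is good, and by minimality of $j$ it is not $\Delta$. ∎

### A.6 The dynamic program

The algorithm knows $T$ and $\mathcal P$, but not $y$, $D$ or $M$. A *state* is a disc $\Delta$ of $T$ together with a labeling $g$ of the nodes on its boundary. We require the boundary to be a concatenation of at most $4R$ paths from $\mathcal P$, with $g$ constant on the nodes of each. There are at most $2(k|\mathcal P|+1)^{4R}=N^{O(\Lambda)}$ states, and they can be enumerated in time $N^{O(\Lambda)}$.

For a path or cycle $Q$ of $T$ whose nodes are labeled, define the *charge* of a vertex on $Q$ as follows:

- a node is charged its node cost;
- the midpoint of $uv$ is charged the cost of $uv$ if both $u$ and $v$ lie on $Q$, and is charged 1 otherwise;
- a face is charged 0.

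Process the states in order of inclusion. If $\Delta$ has no interior vertex, put $\mathrm{val}(\Delta,g)=0$. Otherwise, put
$$\mathrm{val}(\Delta,g)=\min\Big[\mathrm{val}(\Delta_1,g_1)+\mathrm{val}(\Delta_2,g_2)+\text{total charge of the inner vertices of }Q\Big].$$
The minimum is over pairs of states obtained by cutting $\Delta$ along a chord $Q$, such that $g,g_1,g_2$ agree wherever two of them are defined. An empty minimum is $\infty$.

Finally, consider all pairs of states that are the two sides of one labeled cycle. Minimize the sum of their values plus the total charge of the cycle. Let $x$ be the labeling obtained by tracing back the minimizers.

In any such recursive cutting, each vertex of $T$ is charged exactly once, and each node receives one label. Since edge costs are at most 1, the total charge is at least the energy of the resulting labeling. So $\langle\theta,x\rangle$ is at most the computed minimum.

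To bound that minimum, start from the boundary of any triangle of $M$. Both of its sides are good. Apply Lemma 4 until only triangles of $M$ remain. These have no vertex of $T$ in their interiors.

Label all boundaries according to $y$. Each link is a concatenation of at most two paths of $\mathcal P$ on which $y$ is constant, so every disc that arises is a state. If $uv\notin D$, a path of $M$ through its midpoint contains both $u$ and $v$, so its charge is exact. Each edge of $D$ is overcharged by at most 1. Therefore
$$\langle\theta,x\rangle\le\langle\theta,y\rangle+|D|=\langle\theta,y\rangle+O(|\mathrm{cut}(y)|/\Lambda).$$
This proves the Proposition and Theorem 2. ∎

## B Proof of Theorem 3

Delete the edges of weight zero, and scale the instance so that all costs and weights are integers. We may assume $m\ge1$. Put $\delta=\epsilon/10$. Let $\Phi$ be the Potts energy with the original node costs and the weights $(1+\epsilon/2)w$.

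The *type* of an edge $uv$ under $x$ is the pair $(x(u),x(v))$ if the edge is cut, and a special symbol otherwise. An edge *changes* between $x$ and $y$ if its two types differ. Let $\mathrm{dist}(x,y)$ be the weight of the edges that change. It satisfies the triangle inequality. We will compute $x$ such that
$$\Phi(x)\le\Phi(y)+5\delta\,\mathrm{dist}(x,y)\qquad\text{for all }y.\tag{2}$$

This implies the theorem. Write $X=\mathrm{cut}(x)$ and $Y=\mathrm{cut}(y)$, and let $S$ be the set of edges in $X\cap Y$ that change. Then $\mathrm{dist}(x,y)=w(X\setminus Y)+w(Y\setminus X)+w(S)$, so (2) rearranges to
$$\langle\theta,x\rangle\le\langle\theta,y\rangle+\epsilon\,w(Y\setminus X)+\tfrac\epsilon2\,w(S).$$
Both perturbations in Theorem 3 preserve the energy of $x$. Both raise the energy of $y$ by at least the last two terms. For (b), this holds because every edge of $S$ has a relabeled endpoint.

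### B.1 Finding a move

Put $\beta=17m$. An edge has *class* $i$ if $\beta^i\le w_e<\beta^{i+1}$. Let $\mathrm{dist}_i$ be the contribution of class $i$ to $\mathrm{dist}$. Call $y$ an *$i$-move* of $x$ if no edge of class greater than $i$ changes.

**Lemma 5.** *Given $x$ and $i$, one can find in time $N^{O(1/\epsilon)}$ an $i$-move $z$ of $x$ such that, for every $i$-move $y$ of $x$,*
$$\Phi(z)+3\delta\,\mathrm{dist}_i(x,z)\le\Phi(y)+3\delta\,\mathrm{dist}_i(x,y)+\delta\,\mathrm{dist}(x,y).$$

*Proof.* Encode $y$ by $\hat y$, where $\hat y(u)=*$ if $y(u)=x(u)$ and $\hat y(u)=y(u)$ otherwise. An edge that does not change is not cut by $\hat y$. Hence $w(\mathrm{cut}(\hat y))\le\mathrm{dist}(x,y)$.

Forbid the label $x(u)$ at each node $u$. Consider each edge of class greater than $i$. If $x$ cuts it, forbid every label except $*$ at its ends. Otherwise, contract it. The permitted labelings of the resulting planar graph are exactly the encodings of $i$-moves.

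As a function of $\hat y$, the quantity $\Phi(y)+3\delta\,\mathrm{dist}_i(x,y)$ is a pairwise energy with edge costs in $[0,2w_e]$. Give the forbidden labels a sufficiently large node cost, and apply Theorem 2 with weights $2w$ and accuracy $\delta/2$. The output is no worse than the constant labeling $*$, so it uses no forbidden label. ∎

### B.2 Making moves in phases

Let $I$ be the least integer such that all weights are below $\beta^I$.

> **Algorithm 1.** Initialize $x$ by minimizing each node cost separately. For $i=I,I-1,\dots,0$:
>
> 1. Compute $z$ from $x$ and $i$ using Lemma 5.
> 2. If $\Phi(z)+3\delta\,\mathrm{dist}_i(x,z)\le\Phi(x)-\delta\beta^{i-1}$, set $x\gets z$ and return to step 1.
> 3. Otherwise, set $x_i\gets x$ and end the phase.
>
> Return $x_0$.

By Lemma 5 and the stopping rule, every $i$-move $y$ of $x_i$ satisfies
$$\Phi(x_i)<\Phi(y)+3\delta\,\mathrm{dist}_i(x_i,y)+\delta\,\mathrm{dist}(x_i,y)+\delta\beta^{i-1}.\tag{3}$$

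**Running time.** The initial energy is within $2m\beta^I$ of the minimum. So phase $I$ makes at most $2m\beta/\delta$ moves.

Suppose phase $i<I$ makes $n_i$ moves. Sum their acceptance conditions and use the triangle inequality to get
$$\Phi(x_i)+3\delta\,\mathrm{dist}_i(x_{i+1},x_i)+n_i\delta\beta^{i-1}\le\Phi(x_{i+1}).$$
No edge of class greater than $i$ changes during this phase, so
$$\mathrm{dist}(x_{i+1},x_i)\le\mathrm{dist}_i(x_{i+1},x_i)+m\beta^i.$$
Applying (3) for phase $i+1$ with $y=x_i$ therefore gives
$$\Phi(x_{i+1})<\Phi(x_i)+\delta\,\mathrm{dist}_i(x_{i+1},x_i)+\delta(m+1)\beta^i.$$
Together, the two bounds on $\Phi(x_{i+1})$ yield $2\,\mathrm{dist}_i(x_{i+1},x_i)+n_i\beta^{i-1}\le(m+1)\beta^i$. Hence
$$n_i\le(m+1)\beta\qquad\text{and}\qquad\mathrm{dist}(x_{i+1},x_i)\le2m\beta^i.\tag{4}$$
The number of phases is polynomial in $N$, so the total time is $N^{O(1/\epsilon)}$.

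**Correctness.** Let $x=x_0$, and let $y$ be any labeling. If no edge changes between them, then $\Phi(x)-\Phi(y)$ is an integer. It is less than $\delta/\beta$ by (3), so it is at most 0.

Otherwise, let $j$ be the largest class of an edge that changes. Then $\mathrm{dist}(x,y)\ge\beta^j$. The phases after phase $j$ change no edge of class $j$ or higher, so $y$ is a $j$-move of $x_j$. By (4), $\mathrm{dist}(x_j,x)\le4m\beta^{j-1}$. Now (3) gives
$$\begin{aligned}\Phi(x)\le\Phi(x_j)&<\Phi(y)+4\delta\big(\mathrm{dist}(x,y)+4m\beta^{j-1}\big)+\delta\beta^{j-1}\\&\le\Phi(y)+4\delta\,\mathrm{dist}(x,y)+\delta\beta^j\\&\le\Phi(y)+5\delta\,\mathrm{dist}(x,y).\end{aligned}$$
This is (2), and Theorem 3 follows. ∎
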